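# A Sharp Resolution Limit for Posterior-Adjusted Two-sample Inference

Claude

*Autonomous unpublished manuscript*

*Abstract:* Two-sample multiple testing gains power when each $p$-value is weighted by a function of an auxiliary statistic that is asymptotically independent of the test statistic. The NAPA procedure of Ma, Xia and Li learns this function by kernel smoothing. We determine how small its auxiliary bandwidth $h$ can be, given sample size $n$ and $m$ hypotheses. Consider balanced samples, a deterministically tuned product kernel, a small truncation level $\xi$, and $\log m=o(n^{1/3})$. Under moment, correlation, local dependence and spatial regularity conditions, with a diverging number of strong signals, the worst-case asymptotic false discovery rate at level $\alpha$ is at most $\alpha/(1-\xi)$ if $nh^2\to\infty$, and equals one otherwise. For $h\asymp m^{-1/5}$, the boundary is $m=o(n^{5/2})$. The reason is that, for binary data, the fine digits of the auxiliary statistic reveal the test statistic. The positive part rests on a conditional moderate deviation theorem whose dependence on $h$ is optimal.

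## 1. Introduction

Many scientific studies compare two groups of subjects at a large number of spatial locations, and the measurements are often discrete. A lesion map records whether each voxel of a brain is damaged, and an ecological survey records whether a species is present at each site. The locations may number in the millions while the subjects number in the hundreds.

To formulate the problem, let $\mathcal S\subset\mathbb R^b$ contain $m$ locations. At each $s\in\mathcal S$ we observe two independent samples $\{Y_{i,d}(s)\}_{i=1}^{n_d}$ with means $\beta_d(s)$, $d=1,2$, and test
$$H_0(s):\beta_1(s)=\beta_2(s)\quad\text{versus}\quad H_1(s):\beta_1(s)\ne\beta_2(s).$$
Throughout, $n=n_1+n_2\to\infty$, $n_1\asymp n_2$ and $m\to\infty$. Besides the test statistic $T(s)$, the same data provide an auxiliary statistic $U(s)$, which indicates whether the means are near zero.

This source of information was exploited by Liu (2014) for screening, by Cai, Sun and Wang (2019) for ranking, and by Xia, Cai and Sun (2020), whose GAP procedure splits the range of $U$ into a few groups. Ma, Xia and Li (2022), henceforth MXL, combined it with the spatial weighting of Cai, Sun and Xia (2022). Their NAPA procedure uses $U$ continuously, through a kernel with bandwidth $h\to0$. They prove control of the false discovery rate (FDR) for $\log m=o(n^{1/8})$, assuming among other things that the conditional law of the $p$-value is smooth in $U$. Their bandwidth conditions do not involve $n$. The finite-sample theory of covariate weighting (Ignatiadis and Huber, 2021) does not apply here, because it requires exact independence under the null.

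In this article we ask how finely $U$ can be used if that smoothness is not assumed. The critical scale is $n^{-1/2}$.

1. **Lower bound.** Suppose $nh^2\to0$, signals are rare, the screening level is fixed and the truncation level is small. Then the FDR of NAPA can tend to one when the null data are fair coin tosses. For balanced samples, a skewed two-point law extends this to any bounded $nh^2$. Replacing $U$ by another smooth, odd, asymptotically independent statistic does not remove the failure when $nh^2\to0$ (Theorem 2).
2. **Conditional approximation.** Suppose the data have exponential tails and the two statistics have negligible correlation. Then functions of $U$ that vary on a scale $h\gg n^{-1/2}$ are asymptotically unaffected by conditioning on $|T|\ge t$, for all $t=o(n^{1/6})$. No logarithmic factor is lost in $h$ (Theorem 1).
3. **Exact boundary.** Under the regularity conditions of Section 4, NAPA with a deterministic product kernel and truncation level $\xi$ has asymptotic FDR at most $\alpha/(1-\xi)$ when $nh^2\to\infty$ and $\log m=o(n^{1/3})$. For balanced samples and small $\xi$, the condition $nh^2\to\infty$ is also necessary (Theorems 3 and 4).

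The closest earlier phase transition is that of Liu and Shao (2014). They showed that the Benjamini–Hochberg procedure with normally calibrated $t$-statistics is valid for $\log m=o(n^{1/3})$ and can fail beyond that range. The failure found here occurs at polynomial $m$, where the marginal $p$-values are accurate. Chang, Shao and Zhou (2016) gave moderate deviations for $T$ without conditioning. Klein, Lagnoux and Petit (2019) and Dey and Terlov (2023) gave normal approximations conditional on a lattice variable, with absolute errors.

It is known that asymptotic independence need not survive conditioning. In particular, Davydov and Novikov (2019, Proposition 10) hide one variable in a small perturbation of another, discrete one. We show that studentization produces such a perturbation by itself, identify its exact scale, and prove that the data-driven weights exploit it.

Section 2 treats a single location. Section 3 recalls the testing procedure, and Section 4 gives the error rate bounds. All proofs are in the Appendix.

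## 2. Resolution of the Auxiliary Statistic

We first give three examples in which $U$ reveals $T$, and then show that their scale is the worst possible.

Fix a location and drop it from the notation. Let $\bar Y_d$ and $\hat\sigma_d^2$ be the sample mean and variance, with divisor $n_d$, and let $\omega_d=n_d/\hat\sigma_d^2$. The statistics of MXL can be written as
$$T=\frac{\bar Y_1-\bar Y_2}{(\omega_1^{-1}+\omega_2^{-1})^{1/2}},\qquad U=\frac{\omega_1\bar Y_1+\omega_2\bar Y_2}{(\omega_1+\omega_2)^{1/2}}.$$
We set both to zero if a sample variance vanishes. The $p$-value is $p=G(|T|)$, where $G(t)=2\{1-\Phi(t)\}$.

### 2.1 Three examples

Each example specifies a null law and two functions, $\phi_n$ and $\chi$.

**Example 1 (binary data).** Both groups are Bernoulli$(q)$, where $0<q<1$ and $\lambda=q-(1-q)^2\neq0$. Let
$$\phi_n(u)=\frac{nu^2}{n+u^2},\qquad \chi(t,u)=\lambda t^2.$$

**Example 2 (zero means).** Let $n_1=n_2$ and $B\sim\text{Bernoulli}(q)$ with $0<q\le1/6$. The groups have the laws of $B-q$ and $q-B$. Let
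$$\phi_n(u)=\{nq(1-q)\}^{1/2}u,\qquad \chi(t,u)=-\tfrac32(1-2q)\,tu.$$

The third example concerns other choices of auxiliary statistic. Let $n_1=n_2$, let the groups be uniform on $\{\pm1\}$ and $\{\pm\sigma\}$, and let $x_d$ be the average sign in group $d$. Call a statistic $U^*$ *regular* if it has two properties on such data.

- For $(x_1,x_2,\sigma)$ near $(0,0,1)$, it equals $\sqrt n\,\psi(x_1,x_2,\sigma)$, where $\psi$ is a fixed $C^3$ function that is odd in $(x_1,x_2)$.
- For each fixed $\sigma$ near one, the limit law of $(T,U^*)$ has independent nondegenerate coordinates.

The first property holds for $\sqrt n$ times any smooth function of finitely many sample moments that changes sign with the data. Both $U$ and its known-variance version are regular.

**Example 3 (any regular statistic).** Take these data with $\sigma=1+4\kappa/\sqrt n$ for a fixed $\kappa>0$, and let $U$ stand for $U^*$. With $b_d=\partial_{x_d}\psi(0,0,\sigma)$, let
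$$\phi_n(u)=\frac{\sqrt n\,u}{2(1+\sigma)b_2},\qquad\chi(t,u)=\kappa t.$$

Call the data *typical* if $|\bar Y_d-\beta_d|\le n^{-1/2}\log n$ for $d=1,2$. This event has probability tending to one.

**Proposition 1.** *In each example, the distance from $\phi_n(U)-\chi(T,U)$ to the nearest integer tends to zero, uniformly over typical data.*

Consequently, some values of $U$ are incompatible with a small $|T|$. For $z>0$ define
$$a_1=G(z)-G(|\lambda|^{-1/2}),\quad a_2=\Big\{1-G\Big(\frac1{4z+2}\Big)\Big\}\{G(z)-G(z+1)\},\quad a_3=G(z).$$

**Proposition 2.** *Consider Example $j$ and let $0<a<a_j$, with $\kappa$ sufficiently small if $j=3$. There are $\Delta>0$ and sets $B_n\subset\mathbb R$ such that $\liminf\Pr(U\in B_n)>a$ and, for large $n$,*
$$\operatorname{dist}(U,B_n)\ge\Delta/\sqrt n\quad\text{for all typical data with }|T|\le z.$$
*In Example 2, $B_n\subset[-1,1]$ and $\Delta=c/\sqrt q$, where $c>0$ depends only on $a$ and $z$.*

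In particular, $\Pr(|T|\ge z\mid U\in B_n)\to1$. Proposition 1 of MXL asserts that, for exponential-tailed data, $\Pr(|T|\ge t\mid U)$ is uniformly close to $G(t)$ when $U$ is within $O(\sqrt{\log m})$ of its center. Example 2 has bounded data and $\mathsf EU=0$, so that assertion does not hold as stated.

### 2.2 An illustration

For fair coins, the proof of Proposition 1 shows that $\phi_n(U)$ is approximately the total number of heads plus $T^2/4$. The table takes $n_1=n_2=50$ and 51 heads in all.

| Heads by group | 26, 25 | 27, 24 | 28, 23 | 29, 22 | 30, 21 |
|---|---|---|---|---|---|
| $T^2/4$ | 0.010 | 0.090 | 0.253 | 0.500 | 0.837 |
| $\phi_n(U)$ | 51.011 | 51.097 | 51.271 | 51.535 | 51.890 |

A wide kernel averages over the fractional part of $\phi_n(U)$. A narrow kernel compares each location only with locations that have nearly the same $T^2$ modulo 4. It then finds many neighborhoods with no large $p$-values, and treats them as pure signal.

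### 2.3 Conditional normal approximation

Now consider general laws with variances $\sigma_d^2$. Let $W\in\mathbb R^4$ have coordinates
$$\sqrt n(\bar Y_d-\beta_d),\qquad \sqrt n\Big\{n_d^{-1}\sum_i(Y_{i,d}-\beta_d)^2-\sigma_d^2\Big\},\qquad d=1,2.$$
Then $U=\sqrt nF(W/\sqrt n)$ for a function $F$ that is smooth near zero. Put $\mu=\sqrt nF(0)$, $U_0=\nabla F(0)^{\sf T}W$ and $\nu^2=\operatorname{Var}(U_0)$. Let $T_0$ be $\bar Y_1-\bar Y_2$ standardized to mean zero and variance one, and let $\rho=\operatorname{Corr}(T_0,U_0)$.

Let $\mathcal P_M$ be the class of pairs of laws such that
$$\mathsf E\exp\Big(\frac{|Y_{i,d}-\beta_d|}{M\sigma_d}\Big)\le2,\qquad|\beta_d|\le M\sigma_d,\qquad \frac1M\le\frac{\sigma_1}{\sigma_2}\le M,\qquad\nu\ge\frac1M.$$
Let $\mathcal F_h$ be the class of functions $f:\mathbb R\to[0,1]$ with Lipschitz constant at most $1/h$.

**Theorem 1.** *Let $1\le t_n=o(n^{1/6})$ and $t_n\rho_n\to0$. Uniformly over null pairs in $\mathcal P_M$ with $|\rho|\le\rho_n$, and over $0\le t\le t_n$, $0<h\le1$ and $f\in\mathcal F_h$,*
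$$\left|\frac{\mathsf E[f(U)\mathsf I\{|T|\ge t\}]}{G(t)}-\mathsf Ef(U)\right|\le\frac{C}{\sqrt n\,h}+o(1).\tag{2.1}$$
*Here $C$ depends only on $M$ and the bounds on $n_1/n_2$. Conversely, for fair coins, $t=1$ and large $n$, the supremum of the left side over $\mathcal F_h$ is at least $c\min\{1,(\sqrt nh)^{-1}\}$ for a constant $c>0$.*

Two comments are in order. First, the condition on $\rho$ expresses asymptotic independence. Under the null, $\nu\rho$ is a bounded multiple of $\beta_1(\gamma_2/\sigma_2-\gamma_1/\sigma_1)$, where $\gamma_d$ is the skewness. So $\rho=0$ for zero means, for identical laws and for symmetric laws. Fair coins have $\nu=1$ and $\rho=0$. Second, the term $1/(\sqrt nh)$ does not grow with $t$. The same resolution is therefore available throughout the classical Cramér range, and this is what makes the boundary in Section 4 exact.

## 3. Two-sample Testing Procedure

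We recall NAPA, including the truncation used in its implementation. For a kernel $K$ and a positive definite bandwidth matrix $H$, let
$$v(s,s')=K\big[H^{-1/2}\{s-s',\,U(s)-U(s')\}\big].$$
The auxiliary bandwidth $h$ is the square root of the last diagonal entry of $H$. Fix $\alpha\in(0,1)$ and $\xi\in(0,1/2)$, and let $[x]_\xi$ be the projection of $x$ onto $[\xi,1-\xi]$. For a screening level $\tau$, set
$$\hat\pi(s)=\left[1-\frac{\sum_{s'}v(s,s')\mathsf I\{p(s')>\tau\}}{(1-\tau)\sum_{s'}v(s,s')}\right]_\xi,\qquad\hat w(s)=\frac{\hat\pi(s)}{1-\hat\pi(s)}.$$
With $R(t)=\sum_s\mathsf I\{p(s)\le t\hat w(s)\}$, the threshold is
$$\hat t=\sup\Big\{t\in[0,1]:t\sum_s\hat\pi(s)\le\alpha\max\{R(t),1\}\Big\}.\tag{3.1}$$
NAPA rejects $H_0(s)$ when $p(s)\le\hat t\hat w(s)$. Let $R$ and $V$ be the numbers of rejections and false rejections. The false discovery proportion is $\mathrm{FDP}=V/\max(R,1)$, and the FDR is its mean. MXL use $\xi=10^{-5}$.

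## 4. Theoretical Properties

We state the lower bound, then the upper bound, and finally combine them.

The pair of laws $P(s)$ at location $s$ may be fixed or random. Given $P(s)$, the data at $s$ are two independent i.i.d. samples from it. Let $\theta(s)$ be the indicator of $H_1(s)$, and let $m_0$ be the number of nulls. We assume the following throughout.

**(A1)** The collection of $P(s)$ and the data at $s$, indexed by $s\in\mathcal S$, has a dependency graph of bounded degree. That is, disjoint sets of locations joined by no edge are independent.

### 4.1 Loss of error rate control

**(A2)** For a constant $c_0>0$, $\;c_0\mathsf I\{|x|\le c_0\}\le K(x)\le c_0^{-1}(1+|x|)^{-b-2}$. For constants $0<\tau_0\le\tau_1<1$, $\Pr(\tau_0\le\tau\le\tau_1)\to1$. Each of $K$, $H$ and $\tau$ may depend on the data.

**(A3)** $m_0/m\to\pi_0>0$ in probability, and the number of non-null locations with $p(s)>\tau_0$ is $o_P(m)$.

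Condition (A2) covers Gaussian kernels with arbitrary bandwidth matrices. Condition (A3) holds with $\pi_0=1$ whenever there are $o_P(m)$ signals.

**Theorem 2.** *Suppose (A1) to (A3) hold and every null location follows Example $j$. Evaluate $a_j$ at $z=G^{-1}(\tau_0)$, and suppose $\tau_0\xi/(\alpha\pi_0)<a<a_j$. Consider any of the following cases.*

1. *$j=1$ and $nh^2\to0$ in probability.*
2. *$j=2$, $\Pr(nh^2\le C_0)\to1$ for a given $C_0<\infty$, and $q$ is a sufficiently small constant.*
3. *$j=3$, NAPA uses any regular auxiliary statistic, $nh^2\to0$ in probability, and $\kappa$ is a sufficiently small constant.*

*Then $\Pr(V\ge am_0)\to1$, and hence*
$$\mathrm{FDP}\ge\frac{a\pi_0}{a\pi_0+1-\pi_0}-o_P(1).$$
*In particular, the FDR tends to one if $\pi_0=1$.*

Thus a positive fraction of all true nulls is rejected. The spatial bandwidth is unrestricted, so more spatial smoothing is no remedy.

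The theorem also accommodates the choice of $\tau$ in MXL, which is the Benjamini–Hochberg cutoff at level 0.9. Take fair coins at the nulls and 5% signals whose $p$-values tend to zero. Then $\tau\to9/29$, the solution of $\tau=0.9(0.05+0.95\tau)$, and $\tau_0=0.31$ gives $a_1>0.264$. If $\alpha=0.05$, $\xi=10^{-5}$ and $nh^2\to0$, the FDP exceeds $0.83$ with probability tending to one.

### 4.2 Asymptotic error rate control

Let $g_s$ be the $N\{\mu(s),\nu^2(s)\}$ density averaged over $P(s)$. Let $g_s^0$ be the same average with the factor $1-\theta(s)$ inserted.

**(A4)** For some $M$, every $P(s)$ lies in $\mathcal P_M$. Null pairs satisfy $|\rho|\le\rho_n=o\{(\log m)^{-1/2}\}$, and $\log m=o(n^{1/3})$.

**(A5)** The level $\tau\in(0,1)$ is fixed. Up to a factor depending only on $s$,
$$v(s,s')=k(s,s')\exp[-\{U(s)-U(s')\}^2/(2h^2)],$$
where $h$ and $k\ge0$ are deterministic, $k(s,s)>0$ and $\sum_{s'}k(s,s')=1$. Moreover, $h\to0$ and $\eta_n=h^{-1}(\log m)\max_{s,s'}k(s,s')\to0$.

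**(A6)** The average over $s\in\mathcal S$ of the following quantity tends to zero:
$$\Big\|g_s-\sum_{s'}k(s,s')g_{s'}\Big\|_1+\Big\|g_s^0-\sum_{s'}k(s,s')g^0_{s'}\Big\|_1+\int\min\{g_s(u),\eta_n\}\,du.$$

**(A7)** The number of locations with $p(s)\le\alpha\xi/m$ tends to infinity in probability.

Condition (A6) says that the model varies slowly in space on average, and that most kernel windows are well populated. It involves only the limiting normal densities, so it permits discrete data. Condition (A7) holds when the number of strong signals diverges, however slowly.

**Theorem 3.** *Suppose (A1) and (A4) to (A6) hold, and $nh^2\to\infty$. Then, for every $\epsilon>0$,*
$$V\le\Big(\frac\alpha{1-\xi}+\epsilon\Big)R+O_P(1).$$
*If (A7) also holds, then $\Pr\{\mathrm{FDP}\le\alpha/(1-\xi)+\epsilon\}\to1$ and $\limsup\mathrm{FDR}\le\alpha/(1-\xi)$.*

Compared with Theorem 4 of MXL, this drops the smoothness of the finite-sample conditional law and extends $\log m=o(n^{1/8})$ to $o(n^{1/3})$. On the other hand, it treats only mean comparisons, product kernels and local dependence. The factor $1/(1-\xi)$ arises because the true non-null probability may lie below the truncation level, a case that MXL exclude.

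### 4.3 The exact boundary

**Theorem 4.** *Let $n_1=n_2$ and $\log m=o(n^{1/3})$. Fix tuning parameters that satisfy (A2) and (A5), with $\xi<\alpha a_2/\tau$ and $a_2$ evaluated at $z=G^{-1}(\tau)$. Take the supremum over all sequences of models that satisfy (A1), (A4), (A6) and (A7). Then*
$$\sup\ \limsup_{n\to\infty}\mathrm{FDR}\ \begin{cases}\le\alpha/(1-\xi),&\text{if }nh^2\to\infty,\\[2pt]=1,&\text{otherwise}.\end{cases}$$

A univariate normal-scale rule applied to $m$ values of bounded, nonvanishing spread gives $h\asymp m^{-1/5}$. For bandwidths of that order, the boundary is $m=o(n^{5/2})$. A floor such as $h\ge n^{-1/2}\log n$ restores the exponential range.

The failure is not overfitting, since it occurs under (A5) and (A6), with well-populated windows. Nor does it contradict Theorems 3 and 4 of MXL. It shows that the smoothness assumptions in their Conditions (C2) and (C7) cannot simply be removed. Finally, the boundary is a worst-case statement attained by discrete data. We do not claim that a floor is necessary for Gaussian data.

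## Appendix: Proofs

We write $Z$ for a standard normal variable and use three known facts.

**(F1)** Consider a sum of independent centered variables with total variance one and total third absolute moment $\mathcal L$. It is within $C\mathcal L$ of $Z$ in both Kolmogorov and Wasserstein-1 distance (Chen, Goldstein and Shao, 2011, Chapter 3). For $|x|\le1/(4\mathcal L)$, its characteristic function is within $16\mathcal L|x|^3e^{-x^2/3}$ of $e^{-x^2/2}$ (Petrov, 1975, Chapter V, Lemma 1).

**(F2)** Uniformly over $\mathcal P_M$ and $0\le t\le t_n=o(n^{1/6})$, $\Pr(\pm T_0\ge t)=\{1+o(1)\}G(t)/2$. This is Cramér's theorem; see Fang and Koike (2022, Corollary 2.2) for a uniform version.

**(F3)** If $\varepsilon_1,\dots,\varepsilon_N$ are independent and standardized with $\mathsf Ee^{|\varepsilon_i|/M}\le2$, then $\|\sum_i(\varepsilon_i^2-1)\|_r\le C_M(\sqrt{rN}+r^2)$ for $r\ge2$ (Fang and Koike, 2022, Lemma 2.1).

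### A.1 Proof of Proposition 1

All remainders below are uniform over typical data.

*Example 1.* Let $x_d=\bar Y_d$, $\bar x=(n_1x_1+n_2x_2)/n$ and $r(x)=x/(1-x)$. We have $T^2+U^2=\omega_1\bar Y_1^2+\omega_2\bar Y_2^2$ and $\hat\sigma_d^2=x_d(1-x_d)$. Taylor expansion about $\bar x$ gives
$$T^2+U^2=n_1r(x_1)+n_2r(x_2)=nr(\bar x)+\frac{n_1n_2(x_1-x_2)^2}{n(1-q)^3}+o(1).$$
Since $n_1n_2(x_1-x_2)^2/n=q(1-q)T^2+o(1)$,
$$U^2=nr(\bar x)+\lambda(1-q)^{-2}T^2+o(1).$$
Now $\phi_n(u)=nr^{-1}(u^2/n)$, and the derivative of the inverse function $r^{-1}$ at $r(q)$ is $(1-q)^2$. Hence $\phi_n(U)=n\bar x+\lambda T^2+o(1)$, and $n\bar x$ is an integer.

*Example 2.* Divide the data by $\varsigma=\{q(1-q)\}^{1/2}$, which changes neither statistic. Let $x_d$ be the resulting sample means, $x_\pm=(x_1\pm x_2)/2$ and $\gamma=(1-2q)/\varsigma$. The sample variances are $1+\gamma x_1-x_1^2$ and $1-\gamma x_2-x_2^2$. Therefore
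$$\frac U{\sqrt n}=\frac{x_+-2\gamma x_+x_-+O(|x|^3)}{\{1-\gamma x_-+O(|x|^2)\}^{1/2}}=x_+-\tfrac32\gamma x_+x_-+O(|x|^3),$$
and $T/\sqrt n=x_-+O(|x|^2)$. So $\phi_n(U)=\varsigma nx_++\chi(T,U)+o(1)$. The term $\varsigma nx_+$ is the difference of the two Bernoulli counts, an integer.

*Example 3.* Define $x_\pm$ in the same way from the average signs. The linear part of $T$ is proportional to $x_1-\sigma x_2$. Regularity therefore forces $b_1=\sigma b_2$, with $b_2$ bounded away from zero for $\sigma$ near one. As $\psi$ is odd, $\psi=b_2(\sigma x_1+x_2)+O(|x|^3)$. Also $T=\sqrt nx_-+o(1)$. Thus
$$\phi_n(U)=\frac{nx_+}2+\frac{n(\sigma-1)}{2(1+\sigma)}x_-+o(1)=\frac{nx_+}2+\kappa T+o(1).$$
Here $nx_+$ is a sum of an even number of signs, so $nx_+/2$ is an integer. ∎

### A.2 Proof of Proposition 2

For small $\delta>0$, define sets of pairs $(t,u)$ by
$$\begin{aligned}E_1&=\{z+\delta\le|t|\le|\lambda|^{-1/2}-\delta\},\\E_2&=\{z+\delta\le|t|\le z+1,\ \ \delta\le|u|\le1/(4z+2)\},\\E_3&=\{z+\delta\le|t|\le1/(4\kappa)\}.\end{aligned}$$
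By the central limit theorem, $\lim\Pr\{(T,U)\in E_j\}>a$ when $\delta$, and $\kappa$ if $j=3$, are small enough. Let $B_n$ be the set of values of $U$ over typical data with $(T,U)\in E_j$.

For $(t,u)\in E_j$ and $|t'|\le z$, the quantity $|\chi(t,u)-\chi(t',u)|$ lies respectively in
$$[\,|\lambda|\delta^2,(1-\delta|\lambda|^{1/2})^2],\qquad[\delta^2,3/4],\qquad[\kappa\delta,1/2].$$
Its distance from the integers is thus at least some $d_0>0$, which in Example 2 does not depend on $q$. The function $\phi_n$ has Lipschitz constant at most $L\sqrt n$, where $L$ is respectively $1$, $\sqrt q$ and a constant. Set $\Delta=d_0/(2L)$.

Suppose two typical data sets have $(T,U)\in E_j$, $|T'|\le z$ and $|U-U'|<\Delta/\sqrt n$. Then $|\phi_n(U)-\phi_n(U')|\le d_0/2$ and $\chi(T',U')=\chi(T',U)+o(1)$. By Proposition 1, $\chi(T,U)-\chi(T',U)$ is within $d_0/2+o(1)$ of an integer. This is impossible for large $n$. ∎

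### A.3 Proof of Theorem 1

We prove a local approximation by band-limited smoothing, a classical device (Stone, 1965). We then apply it under Cramér's change of measure.

**Lemma 1.** *Take any pair in $\mathcal P_M$, $n^{-1/2}\le h\le1$ and $f\in\mathcal F_h$, and let $\bar f=\mathsf Ef(\mu+\nu Z)$. Then*
$$|\mathsf Ef(U)-\bar f|\le C/(\sqrt nh).\tag{A.1}$$
*If $|\rho|\le1/2$, then for every interval $J$ of length $\ell$,*
$$\big|\mathsf E[\{f(U)-\bar f\}\mathsf I\{T_0\in J\}]\big|\le C\ell\Big(\frac1{\sqrt nh}+|\rho|+\sqrt{\frac{\log n}n}\Big)+\frac C{\sqrt n}.\tag{A.2}$$

*Proof.* Rescale so that $\sigma_1=1$. The first two derivatives of $F$ are uniformly bounded on a ball of fixed radius $c$. Hence $\nu\le C$, and $|U-\mu-U_0|\le C|W|^2/\sqrt n$ when $|W|\le c\sqrt n$. Since $0\le f\le1$, in all cases
$$|f(U)-f(\mu+U_0)|\le C|W|^2/(\sqrt nh).\tag{A.3}$$
Together with $\mathsf E|W|^2\le C$ and the Wasserstein bound in (F1), this gives (A.1).

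Write $|W|^2=|W_1|^2+|W_2|^2$, where $W_d$ depends only on sample $d$. Conditionally on either sample, (F1) applied to the other shows that $T_0\in J$ has probability at most $C(\ell+n^{-1/2})$. Therefore
$$\mathsf E[(1+|W|^2)\mathsf I\{T_0\in J\}]\le C(\ell+n^{-1/2}).\tag{A.4}$$

Let $X=(T_0,U_0/\nu)$, with covariance matrix $\Sigma$. The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$. Applying (F1) to each projection gives, for some $c_1>0$,
$$|\mathsf Ee^{ix^{\sf T}X}-e^{-x^{\sf T}\Sigma x/2}|\le Cn^{-1/2}|x|^3e^{-|x|^2/6},\qquad|x|\le c_1\sqrt n.$$
Let $\zeta$ be an independent vector with $\mathsf E|\zeta|<\infty$ whose characteristic function vanishes outside $\{|x|\le c_1\}$. Suitably scaled independent coordinates with density proportional to $(\sin y/y)^4$ will do. Put $X'=X+\zeta/\sqrt n$.

Since $|\mathsf Ee^{ix^{\sf T}\zeta/\sqrt n}-1|\le C|x|/\sqrt n$, the characteristic functions of $X'$ and $N(0,\Sigma)$ are within $C/\sqrt n$ in $L^1$. By Fourier inversion, $X'$ has a density uniformly within $C/\sqrt n$ of the normal density $\varphi_\Sigma$. Also,
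$$\int|\varphi_\Sigma(x,y)-\varphi(x)\varphi(y)|\,dy\le C\varphi(x)(|\rho x|+\rho^2)\le C|\rho|.$$
Integrate over $J\times[-\sqrt{\log n},\sqrt{\log n}]$ and use $f\ge0$ and $G(\sqrt{\log n})\le n^{-1/2}$. This gives
$$\mathsf E[f(\mu+\nu X_2')\mathsf I\{X_1'\in J\}]\ge\bar f\Pr(Z\in J)-C\ell\Big(|\rho|+\sqrt{\frac{\log n}n}\Big)-\frac C{\sqrt n}.$$

By (F1), conditionally on $\zeta$, replacing $X_1'$ by $T_0$ costs at most $C/\sqrt n$. So does replacing $\Pr(Z\in J)$ by $\Pr(T_0\in J)$. By (A.3) and (A.4), subsequently replacing $\mu+\nu X_2'$ by $U$ costs at most $C(\ell+n^{-1/2})/(\sqrt nh)$. This proves one side of (A.2). Applying it to $1-f$ proves the other. ∎

*Upper bound.* First let $h\ge n^{-1/2}$ and $1\le t\le2t_n$. Put $\Lambda(t)=\log\mathsf Ee^{tT_0}=t^2/2+O(t^3/\sqrt n)$, and define $d\tilde P=e^{tT_0-\Lambda(t)}dP$.

Under $\tilde P$ the data are again two independent i.i.d. samples. Each standardized observation $\varepsilon$ is tilted by a parameter $\vartheta=O(t/\sqrt n)$, and
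$$\tilde{\mathsf E}\varepsilon^k=\mathsf E\varepsilon^k+\vartheta\operatorname{Cov}(\varepsilon^k,\varepsilon)+O(\vartheta^2),\qquad k\le4.$$
It follows that $\nu$, $\rho$ and $\operatorname{Var}(T_0)$ change by $O(t/\sqrt n)$, and that the tilted pair lies in a fixed class $\mathcal P_{M'}$. Moreover, $\tilde{\mathsf E}W=t\operatorname{Cov}(W,T_0)+O(t^2/\sqrt n)$, so
$$\tilde\mu=\sqrt nF(\tilde{\mathsf E}W/\sqrt n)=\mu+t\nu\rho+O(t^2/\sqrt n)=\mu+o(1).$$
The laws $N(\tilde\mu,\tilde\nu^2)$ and $N(\mu,\nu^2)$ are thus $o(1)$ apart in total variation. Hence $\tilde f=\mathsf Ef(\tilde\mu+\tilde\nu Z)$ equals $\bar f+o(1)$, uniformly in $f$.

Changing measure,
$$\mathsf E[\{f(U)-\tilde f\}\mathsf I\{T_0\ge t\}]=e^{\Lambda(t)-t^2}\int_0^\infty te^{-ty}\,\tilde{\mathsf E}[\{f(U)-\tilde f\}\mathsf I\{t\le T_0\le t+y\}]\,dy.$$
The prefactor is at most $CtG(t)$. By (A.2) under $\tilde P$, the integral is at most $t^{-1}\{C/(\sqrt nh)+o(1)\}+C/\sqrt n$ in absolute value. Using (F2) to replace $\tilde f$ by $\bar f$, we obtain
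$$\big|\mathsf E[\{f(U)-\bar f\}\mathsf I\{T_0\ge t\}]\big|\le G(t)\{C/(\sqrt nh)+o(1)\}.$$
For $0\le t<1$, add the contribution of $[t,1)$ using (A.2) directly. Interchanging the groups handles $T_0\le-t$. With (A.1) and (F2), this proves (2.1) for $T_0$ in place of $T$ and all $t\le2t_n$.

To pass to $T$, apply (F3) with $r=cn^{1/3}$ for small $c$, followed by Markov's inequality, and apply Bernstein's inequality to the sample means. Outside an event of probability $Ce^{-cn^{1/3}}=o\{G(t_n)\}$, both ratios $\hat\sigma_d^2/\sigma_d^2$ are within $2n^{-1/3}$ of one. Then, with $\delta_n=Cn^{-1/3}$,
$$\mathsf I\{|T_0|\ge t(1+\delta_n)\}\le\mathsf I\{|T|\ge t\}\le\mathsf I\{|T_0|\ge t(1-\delta_n)\}.$$
Since $t_n^2\delta_n\to0$, we have $G\{t(1\pm\delta_n)\}/G(t)\to1$ uniformly, and (2.1) follows. For $h<n^{-1/2}$, the case $f\equiv1$ shows that the left side of (2.1) is at most $1+o(1)$, so the bound holds there too.

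*Lower bound.* Apply Proposition 2 with $q=1/2$ and $z=1$, and let $f_0(u)=\{1-\sqrt n\operatorname{dist}(u,B_n)/\Delta\}_+$. Then $\liminf\mathsf Ef_0(U)>a$ and $\mathsf E[f_0(U)\mathsf I\{|T|<1\}]\to0$. For $f_0$, the left side of (2.1) at $t=1$ is therefore eventually at least $a\{1/G(1)-1\}$. Finally, $\min\{1,\Delta/(\sqrt nh)\}f_0$ belongs to $\mathcal F_h$. ∎

### A.4 Proof of Theorem 2

The next lemma is a tail version of the covering argument used for kernel regression by Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

**Lemma 2.** *Under (A2), for any $x_1,\dots,x_m\in\mathbb R^{b+1}$, any $j$ and any $r\ge0$,*
$$\sum_{i:\,|x_i-x_j|\ge r}\frac{K(x_i-x_j)}{\sum_lK(x_i-x_l)}\le\frac{C_K}{1+r},$$
*where $C_K$ depends only on $c_0$ and $b$.*

*Proof.* Tile the space by cubes of diameter $c_0$. If a cube contains $N$ points, the denominator is at least $c_0N$ at each of them. The cube therefore contributes at most $c_0^{-2}\sup(1+|x-x_j|)^{-b-2}$, where $x$ ranges over the part of the cube with $|x-x_j|\ge r$. Summing over cubes gives the bound. ∎

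Apply Proposition 2 with some $a'\in(a,a_j)$. Let $\mathcal A$ be the set of null locations with typical data and $U(s)\in B_n$. Each has $p(s)<\tau_0$. By (A1) and Chebyshev's inequality, $|\mathcal A|\ge a'm_0-o_P(m)$.

Let $\mathcal B$ be the set of locations with $p(s)>\tau_0$ that are either non-null or null with atypical data. By (A3) and Markov's inequality, $|\mathcal B|=o_P(m)$.

Work on the event $\tau_0\le\tau\le\tau_1$, and put $x_s=H^{-1/2}\{s,U(s)\}$. The Cauchy–Schwarz inequality gives $|x_s-x_{s'}|\ge|U(s)-U(s')|/h$. So if $s\in\mathcal A$, $s'\notin\mathcal B$ and $p(s')>\tau$, then $|x_s-x_{s'}|\ge\Delta/(\sqrt nh)$. Use Lemma 2 with this radius for $s'\notin\mathcal B$, and with radius zero for $s'\in\mathcal B$:
$$\sum_{s\in\mathcal A}\frac{\sum_{s'}v(s,s')\mathsf I\{p(s')>\tau\}}{\sum_{s'}v(s,s')}\le C_K\Big(\frac{m\sqrt nh}\Delta+|\mathcal B|\Big).$$
The number of $s\in\mathcal A$ with $\hat\pi(s)<1-\xi$ is at most the right side divided by $\xi(1-\tau_1)$. In cases 1 and 3 this is $o_P(m)$. In case 2, since $\Delta=c/\sqrt q$, a small fixed $q$ makes it at most $(a'-a)\pi_0m/2+o_P(m)$.

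Hence, with probability tending to one, at least $am_0$ nulls have $\hat w(s)=(1-\xi)/\xi$ and $p(s)<\tau_0$. All of them are rejected at the threshold $t^*=\tau_0\xi/(1-\xi)<1$. Also, with probability tending to one,
$$t^*\sum_s\hat\pi(s)\le\tau_0\xi m\le\alpha am_0\le\alpha R(t^*).$$
Thus $\hat t\ge t^*$ and $V\ge am_0$. The FDP bound follows from $R\le V+m-m_0$. ∎

### A.5 Proof of Theorem 3

Fix a small $\epsilon>0$. Constants $C$ do not depend on $\epsilon$, while constants $C_\epsilon$ may. We bound the learned weights by deterministic Lipschitz functions and then apply Theorem 1.

*Step 1: mean kernel sums.* Let $\varphi_h$ be the $N(0,h^2)$ density and let $l_h(x)=e^{-|x|/h}/(2h)$. Define
$$\hat D_s(u)=\sum_{s'}k(s,s')\varphi_h\{u-U(s')\},\qquad\hat Q_s(u)=\sum_{s'}k(s,s')\varphi_h\{u-U(s')\}\frac{\mathsf I\{p(s')>\tau\}}{1-\tau}.$$
Then $\hat\pi(s)=[1-\hat Q_s/\hat D_s]_\xi$, evaluated at $U(s)$. Let $D_s$ and $Q_s$ be the means of these sums for fixed $u$, and let $L_s(u)=\sum_{s'}k(s,s')\mathsf El_h\{u-U(s')\}$. Since $\varphi_h+h|\varphi_h'|\le Cl_h$,
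$$D_s+Q_s+h|D_s'|+h|Q_s'|+h|L_s'|\le CL_s\ \text{ a.e.},\qquad\int L_s=1.\tag{A.5}$$

For every measurable $f:\mathbb R\to[0,1]$, the convolution $f*\varphi_h$ lies in $\mathcal F_h$. Apply (A.1) and Theorem 1 to it, conditionally on $P(s')$. Since $\nu\ge1/M$, convolution with $\varphi_h$ changes $g_{s'}$ and $g^0_{s'}$ by $O(h)$ in $L^1$. Taking the supremum over $f$ shows that, uniformly in $s'$,
$$\mathsf E\varphi_h\{\cdot-U(s')\}=g_{s'}+o(1),\qquad\mathsf E\big[\varphi_h\{\cdot-U(s')\}\mathsf I\{\theta(s')=0,\,p(s')>\tau\}\big]=(1-\tau)g^0_{s'}+o(1)$$
in $L^1$. Non-null terms only increase $Q_s$. Hence (A6) gives
$$\sum_s\big\{\|D_s-g_s\|_1+\|(g_s^0-Q_s)_+\|_1\big\}=o(m).\tag{A.6}$$

*Step 2: a deterministic envelope.* Fix $s$ and condition on $U(s)$. Each summand of $\hat D_s$ and $\hat Q_s$ is at most $C\eta_n/\log m$. The location $s$ and its graph neighbors contribute $O(\eta_n)$ to the sums and to their means. The other locations are jointly independent of $U(s)$, and a coloring of the graph splits them into boundedly many classes of independent terms.

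Apply Bernstein's inequality in each class, then (A.5) and a union bound over $s$. With probability $1-O(1/m)$, for every $s$ and at $u=U(s)$,
$$|\hat D_s-D_s|+|\hat Q_s-Q_s|\le\epsilon L_s+C_\epsilon\eta_n.\tag{A.7}$$
With this constant $C_\epsilon$, define
$$D_s^+=D_s+\epsilon L_s,\qquad\bar\pi_s=\Big[1-\frac{Q_s}{D_s^+}\Big]_\xi,\qquad e_s=\min\Big\{1,\frac{3(\epsilon L_s+C_\epsilon\eta_n)}{(1-\tau)D_s^+}\Big\}.$$
By (A.5), both $\bar\pi_s$ and $e_s$ have Lipschitz constant at most $C_\epsilon/h$. For $e_s$, note that the logarithm of the ratio inside the minimum has derivative bounded by $C_\epsilon/h$.

Since $\hat Q_s/\hat D_s\le1/(1-\tau)$,
$$\Big|\frac{\hat Q_s}{\hat D_s}-\frac{Q_s}{D_s^+}\Big|\le\frac{|\hat D_s-D_s^+|/(1-\tau)+|\hat Q_s-Q_s|}{D_s^+}.$$
So (A.7) implies $|\hat\pi(s)-\bar\pi_s\{U(s)\}|\le e_s\{U(s)\}$. Put $\bar w_s=\bar\pi_s/(1-\bar\pi_s)$ and $w_s^+=\bar w_s+\xi^{-2}e_s$. On the event (A.7), $\hat w(s)\le w_s^+\{U(s)\}$ for all $s$.

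*Step 3: the total null weight.* We have $e_sD_s\le C\epsilon L_s+C_\epsilon\min(D_s,\eta_n)$. By (A.6) and Condition (A6),
$$\sum_s\int e_sg_s\le C\epsilon m+o(m).\tag{A.8}$$
Next,
$$\min(Q_s,D_s)\,\bar w_s\le\bar\pi_sD_s^+/(1-\xi).$$
This is immediate where $\bar\pi_s=\xi$, and elsewhere it follows from $1-\bar\pi_s\ge Q_s/D_s^+$. Also, $g_s^0\le g_s$ implies
$$g_s^0\le\min(Q_s,D_s)+(g_s^0-Q_s)_++|g_s-D_s|.$$
Let $A=\sum_s\int\bar\pi_sg_s$, so that $\xi m\le A\le m$. The last three displays and (A.6) give, for large $n$,
$$\sum_s\int w_s^+g_s^0\le A\{(1-\xi)^{-1}+C\epsilon\}.\tag{A.9}$$
By (A.1), (A.8) and Chebyshev's inequality, with probability tending to one,
$$\sum_s\hat\pi(s)\ge\sum_s(\bar\pi_s-e_s)\{U(s)\}\ge(1-C\epsilon)A.\tag{A.10}$$

*Step 4: false rejections.* Let $V^+(t)=\sum_s\mathsf I[\theta(s)=0,\ p(s)\le tw_s^+\{U(s)\}]$. For integers $j\ge0$ and $y\ge0$, let $\psi_j(y)=(1-|y/\epsilon-j|)_+$. Then $\sum_j\psi_j(y)=1$, $\sum_jj\epsilon\psi_j(y)=y$, and
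$$\mathsf I\{p\le ty\}\le\sum_j\psi_j(y)\,\mathsf I\{p\le t(j+1)\epsilon\}.$$
At most $C_\epsilon$ of the functions $\psi_j\circ w_s^+$ are nonzero, and each lies in $\mathcal F_{h/C_\epsilon}$.

Apply Theorem 1 with $t_n=\{2\log(m/\epsilon)\}^{1/2}$, together with (A.1). For terms with $t(j+1)\epsilon>1$, (A.1) alone suffices. Uniformly in $t\ge1/m$, and using (A.9),
$$\mathsf EV^+(t)\le t\sum_s\Big\{\int w_s^+g_s^0+\epsilon+o(1)\Big\}\le tA\{(1-\xi)^{-1}+C\epsilon\}.$$

By Condition (A1), $\operatorname{Var}V^+(t)\le C\,\mathsf EV^+(t)$. Fix $r\ge1$ and consider the grid $t^{(i)}=(1+\epsilon)^ir/m$, $i\ge0$. Chebyshev's inequality gives
$$\sum_i\Pr\{V^+(t^{(i)})>\mathsf EV^+(t^{(i)})+\epsilon t^{(i)}A\}\le C_\epsilon/r.$$
Round $\max(\hat t,r/m)$ up to the grid. With probability at least $1-C_\epsilon/r-o(1)$,
$$V\le V^+(\hat t)\le(\hat tA+r)\{(1-\xi)^{-1}+C\epsilon\}.$$
Because $R(t)$ is nondecreasing, the inequality in (3.1) holds at $\hat t$. By (A.10), $\hat tA\le\alpha\max(R,1)/(1-C\epsilon)$. Therefore
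$$V\le\{\alpha/(1-\xi)+C\epsilon\}R+Cr$$
with probability at least $1-C_\epsilon/r-o(1)$. As $r$ and $\epsilon$ are arbitrary, the first claim follows.

Finally, $\hat t\ge\alpha/m$ and $\hat w(s)\ge\xi$ always hold. So Condition (A7) implies $R\to\infty$ in probability, which gives the FDP and FDR bounds. ∎

### A.6 Proof of Theorem 4

If $nh^2\to\infty$, apply Theorem 3. Otherwise $nh^2\le C_0$ along a subsequence.

Let the locations be independent. Each is non-null with probability $m^{-1/2}$, in which case its laws are $N(1,1)$ and $N(-1,1)$. Null locations follow Example 2, with $q$ chosen as in Theorem 2 for $\tau_0=\tau_1=\tau$, $\pi_0=1$ and some $a\in(\tau\xi/\alpha,a_2)$.

The null pair has $\nu=1$ and $\rho=0$, and the non-null pair has $\nu\ge1$, so (A4) holds. The functions $g_s$ and $g_s^0$ do not depend on $s$, and $g_s$ is a mixture of two fixed normal densities, so (A6) holds. The number of signals diverges, and each has $T\ge\sqrt n/2$ with probability tending to one, so (A7) holds. Conditions (A1) and (A3) are immediate. By Theorem 2, the FDR tends to one along the subsequence. ∎
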